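# Balance What You Cannot Learn: The Minimax Envy of Online Fair Division with Unknown Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Indivisible items arrive i.i.d. from an unknown distribution, and each must be given at once to one of $N$ agents. Utilities are unknown functions of item–agent features, taken from a class $\mathcal F$. Only the recipient reports a noisy utility, and an item may never be seen again. For **every** class $\mathcal F$, we determine the smallest envy that can be maintained over $T$ rounds, up to factors polynomial in $N$ and $\log T$. It equals $\max_{n<T}\sqrt{n+1}\,\delta_n$, where $\delta_n$ measures how well $n$ noisy samples can locate an $n$-dimensional subspace close to the utility function. The function itself need not be estimated. The minimax envy is polylogarithmic for bounded kernel classes and of order $\sqrt D$ for VC dimension $D\le T$. It is of order $T^{1/6}$ when utility is linear in an unknown one of many feature maps. For learnable classes, the same envy is compatible with asymptotically optimal Nash welfare.

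## 1 Introduction

A platform that routes users to service providers divides a stream of items among agents with competing interests. A provider who would rather have had a rival's users has a reason to leave, so the platform wants envy to be small in every round. If utilities are revealed on arrival and the items are not chosen adaptively, envy can be kept polylogarithmic in the number of items $T$ (Alweiss et al., 2021; Halpern et al., 2025). Random allocation gives only $\tilde O(\sqrt T)$.

Platforms rarely know the utilities, and most users appear only a few times. Verma et al. (2026) model this by making utility an unknown function of item–agent features, observed through noisy bandit feedback. They bound a one-step regret for a goodness function by accumulated estimation errors, and they leave envy-freeness open. Their model leads to the following question: ***How much must be learned about the utilities to keep the actual allocation nearly envy-free?***

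The closest work on envy under bandit feedback (Procaccia et al., 2024) considers finitely many item types and makes each round's lottery envy-free. Its bound on the envy of the resulting allocation is $\tilde O(\sqrt T)$, as for random allocation. Finding the optimal envy for a general class presents three difficulties.

**① Estimation errors add up.** Balancing estimated utilities with error $\epsilon$ leaves envy of order $\epsilon\sqrt T$. Balancing the features instead removes envy for every linear utility at once. We therefore use feedback to decide *what to balance*.

**② Balancing has a cost.** Its cost grows with the number of features and with their size on rare items. We combine learned subspaces of geometrically increasing dimension and treat the exceptional items recursively.

**③ A general class has no standard hard instance.** We obtain the lower bound by a reduction. Every allocation algorithm with small envy can be turned into a learner of subspaces.

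Our contributions are as follows.

- **A characterization of minimax envy.** We define the *learned width* $W_T(\mathcal F)$, a statistical quantity that does not refer to allocation. For every class, the minimax envy satisfies (Theorems 1 and 2)
$$\frac{W_T(\mathcal F)}{2\sqrt N}\;\le\;\mathcal E_T(\mathcal F)\;\le\;C N^2\log^4(NT)\,W_T(\mathcal F).$$
- **Fairness with efficiency.** For learnable classes, this order of envy can be kept while approaching the best envy-free value of any continuous, monotone, homogeneous goodness function (Theorem 3). For bounded linear utilities in fixed dimension, this gives polylogarithmic envy in every round together with $\tilde O(T^{2/3})$ welfare regret.
- **Explicit rates.** We compute the width for several classes (Theorem 4). Two of them have the same estimation rate, but their minimax envies are $\tilde\Theta(1)$ and $\tilde\Theta(T^{1/6})$.

### 1.1 Related Work

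**Online fair division.** Benadè et al. (2024) and Halpern et al. (2025) study envy when utilities are seen before allocation. Yamada et al. (2024), Procaccia et al. (2024) and Schiffer and Zhang (2025) study welfare regret under bandit feedback with finitely many item types. Dang et al. (2026) obtain envy $\tilde O(1+\epsilon T)$ when all values are predicted within $\epsilon$ and revealed exactly afterwards.

**Fairness and efficiency.** Benadè et al. (2024) and Procaccia et al. (2024) construct efficient or nearly efficient allocations in which any two agents either are treated identically or strictly prefer their own shares. We use this idea and prove the version we need as Lemma 3.

**Discrepancy and experimental design.** Our subroutine is the self-balancing walk of Alweiss et al. (2021). Its ridge-regression guarantee is due to Arbour et al. (2022), following Harshaw et al. (2024) and Dwivedi and Mackey (2021). Cytrynbaum (2026) proves minimax bounds for covariate balancing over smoothness classes, and Kapelner and Krieger (2020) use past outcomes to weight covariates. To our knowledge, no earlier work characterizes how much noisy feedback helps for a general class.

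**Approximation theory.** The learned width is a statistical relative of the Kolmogorov width and its nonlinear version (Temlyakov, 1998). Our dyadic decomposition resembles the one that Krieg and Ullrich (2021) use for recovering functions from samples.

## 2 Problem setting

**Online fair division.** There are $N\ge2$ agents and $T\ge2$ rounds. The learner knows $T$, a feature space $\mathcal X$ and a class $\mathcal F$ of functions $\mathcal X\to[0,1]$. In round $t$ it sees an item
$$m_t=(x_{t,1},\dots,x_{t,N})\in\mathcal X^N,$$
drawn independently from an unknown distribution $\nu$. Agent $i$ has utility $f_i(x_{t,i})$ for this item, where $f_i\in\mathcal F$ is unknown. Utilities add over items.

The learner picks an agent $a_t$ and observes $y_t=f_{a_t}(x_{t,a_t})+\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussians. Verma et al. (2026) take $f_1=\dots=f_N$. Our upper bounds allow different functions, and our lower bound uses a common one. All functions and procedures are assumed measurable.

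**Allocation quality measure.** The largest envy in any round is
$$\mathrm{Envy}_T=\max_{t\le T}\ \max_{i,j}\ \sum_{s\le t}f_i(x_{s,i})\big(\mathbb 1[a_s=j]-\mathbb 1[a_s=i]\big)\ \ge 0 .$$
This compares the bundles actually received and treats the noise as measurement error. If unpredictable noise is instead counted as part of the utility, envy of order $\sqrt T$ is unavoidable (Procaccia et al., 2024).

**Performance measure.** The minimax envy, over randomized algorithms, is
$$\mathcal E_T(\mathcal F)=\inf_{\text{algorithms}}\ \sup_{\nu,f_1,\dots,f_N}\big(\mathbb E\,\mathrm{Envy}_T^2\big)^{1/2}.$$

Throughout, $\Lambda=\lceil 8\ln(NT)\rceil$. The letters $c,C$ denote positive absolute constants, and $C_N$ depends only on $N$. The notations $\tilde O$ and $\tilde\Theta$ treat $N$ as fixed and hide logarithms.

## 3 The Learned Width of a Utility Class

Let $\mu$ be a distribution on $\mathcal X$, and write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm. A *sample from $(\mu,f)$* is a pair $(x,f(x)+\varepsilon)$ with $x\sim\mu$ and independent standard Gaussian $\varepsilon$.

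**Definition 1 (Learned width).** A *subspace learner* receives $n$ independent samples from $(\mu,f)$ and returns a linear space $V$ of functions on $\mathcal X$ with $\dim V\le n$. It may be randomized, and it knows neither $\mu$ nor $f$. Set
$$\delta_n^2=\inf_{\text{learners}}\ \sup_{\mu,\ f\in\mathcal F}\ \mathbb E\inf_{g\in V}\|f-g\|_\mu^2,\qquad W_T=W_T(\mathcal F)=\max_{0\le n<T}\sqrt{n+1}\;\delta_n .$$

The learner does not have to say which element of $V$ is close to $f$. Two special cases are familiar.

1. If $V$ is spanned by an estimate of $f$, then $\delta_n$ is at most the estimation error.
2. If $V$ is fixed in advance, then $\delta_n$ is at most the Kolmogorov $n$-width of $\mathcal F$ in the uniform norm.

Section 5 shows that $\delta_n$ can be polynomially smaller than both. Since $\delta_0=\sup_{f,x}f(x)$, every item's utility is at most $W_T$. Also, $W_T\le\sqrt T$.

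## 4 Balancing Algorithms for Online Fair Division

### 4.1 Linear Utility Function

We first describe the walk of Alweiss et al. (2021) in the form we need. In round $t$ it receives a vector $z_t$ in the unit ball of a Hilbert space. It also receives a *target* $p_t$, a probability vector over the agents with entries at least $1/(2N)$. It draws $a_t=j$ with probability
$$q_{t,j}=p_{t,j}-\alpha\sum_{s<t}\langle z_s,z_t\rangle\big(\mathbb 1[a_s=j]-p_{s,j}\big),\qquad \alpha=\frac1{16N^2\Lambda}. \tag{1}$$
These numbers sum to one. If some correction in (1) exceeds $1/(4N)$ in absolute value, the walk *fails* and uses $q_t=p_t$ from that round on. Thus $q_{t,j}\ge1/(4N)$ always.

The following is a variant of the guarantee of Arbour et al. (2022).

**Lemma 1.** *Fix vectors $z_t$, targets $p_t$ and real numbers $v_t$ for $t\le n$, and fix a vector $\theta$. Let $Q=\|\theta\|^2/\alpha+\sum_{t\le n}(v_t-\langle\theta,z_t\rangle)^2$. With probability at least $1-4nNe^{-\Lambda}$,*
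$$\Big|\sum_{s\le t}v_s\big(\mathbb 1[a_s=j]-p_{s,j}\big)\Big|\le\sqrt{\Lambda Q}\qquad\text{for all }t\le n\text{ and all }j.$$

Suppose that $f_i(x)=\langle\theta_i,x\rangle$ with $\|\theta_i\|\le S$ and $\|x\|\le L$. Take uniform targets and $z_t=(x_{t,1},\dots,x_{t,N})/(L\sqrt N)$. Lemma 1 then gives envy at most $8N^{3/2}\Lambda SL$ with high probability, without using any feedback.

### 4.2 Non-linear Utility Function

A general class does not come with features that the walk can use. The next lemma constructs them from subspace learners.

**Lemma 2.** *There is a procedure that, given $n<T$ independent samples from any $(\mu,f)$ with $f\in\mathcal F$, returns a map $\psi$ from $\mathcal X$ to a Euclidean unit ball with the following property. For some random vector $\theta$, which the procedure need not know,*
$$\mathbb E\|\theta\|^2\le C\Lambda^4W_T^2,\qquad \mathbb E\|f-\langle\theta,\psi\rangle\|_\mu^2\le\frac{C\Lambda^3W_T^2}{n+1}.$$

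> **OFD-Balance.** For each epoch $e=0,1,\dots$, consisting of the rounds $2^e\le t<2^{e+1}$:
>
> 1. For each agent $i$, apply Lemma 2 to her recorded samples to obtain $\psi_i$. Start a new walk.
> 2. In round $t$, set $z_t=N^{-1/2}(\psi_1(x_{t,1}),\dots,\psi_N(x_{t,N}))$. Draw $a_t$ from the walk with target $p_t$.
> 3. With probability $1/(4Nq_{t,a_t})$, record $(x_{t,a_t},y_t)$ as a sample of agent $a_t$.

Targets are uniform unless stated otherwise. More generally, $p_t$ may be any target determined by $t$, $m_t$ and the history before the current epoch. Define
$$\mathrm{Dev}_T=\max_{t\le T}\max_{i,j}\Big|\sum_{s\le t}f_i(x_{s,i})\big(\mathbb 1[a_s=j]-p_{s,j}\big)\Big|.$$

**Theorem 1.** *For every class and every instance, OFD-Balance satisfies $(\mathbb E\,\mathrm{Dev}_T^2)^{1/2}\le CN^2\Lambda^4W_T$. With uniform targets, $\mathrm{Envy}_T\le2\,\mathrm{Dev}_T$. Hence*
$$\mathcal E_T(\mathcal F)\le CN^2\Lambda^4\,W_T(\mathcal F).$$

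**Proof outline.** Step 3 gives each agent an i.i.d. sample whose size is proportional to the length of the next epoch. Lemma 2 then bounds both terms of $Q$ in Lemma 1 by $\tilde O(W_T^2)$. There are logarithmically many epochs. The full proofs are in Appendix A.

### 4.3 A Matching Lower Bound

**Theorem 2.** *For every class, $\mathcal E_T(\mathcal F)\ge W_T(\mathcal F)/(2\sqrt N)$. This holds even if all agents have the same features and the same utility function.*

**Proof outline.** We run a given algorithm on a random half of a sample. Whether item $t$ is retained is independent of the agent who would receive it. To keep envy small, the algorithm must offset this randomness using later items. By Bessel's inequality, its reactions express $f(x_t)$ approximately as a linear combination of later true utilities. The coefficients can be computed from noisy data. As functions of $x_t$, they span the required subspace.

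**Remark 1.** Theorem 1 holds for any i.i.d. noise, with $\delta_n$ defined for that noise. Theorem 2 holds, with a different constant, for any noise density $\varphi$ such that $\int\inf_{v\in[0,1]}\varphi(y-v)\,dy>0$.

### 4.4 Goodness Functions and Efficiency

Let $\mathrm G:\mathbb R_+^N\to\mathbb R_+$ be continuous, non-decreasing and positively homogeneous of degree one. The weighted Gini, utilitarian, egalitarian and Nash welfare functions all qualify.

A *policy* $\pi$ maps each item $m=(x_1,\dots,x_N)$ to a probability vector over the agents. Let $A_{ij}(\pi)=\mathbb E_\nu[f_i(x_i)\pi_j(m)]$. The policy is *envy-free* if $A_{ii}\ge A_{ij}$ for all $i,j$. Set
$$\mathrm{OPT}=\sup\{\mathrm G(\operatorname{diag}A(\pi)):\pi\text{ is envy-free}\}.$$
For Nash welfare this equals the unconstrained optimum, because the Nash-optimal division is envy-free (Varian, 1974; Weller, 1985).

Let $U_T$ be the vector of the agents' final utilities. Let $n(\tau)$ be a number of samples from which, for every $(\mu,f)$, some estimator returns $\hat f:\mathcal X\to[0,1]$ with $\|\hat f-f\|_\mu\le\tau$ with probability at least $1-e^{-\Lambda}$.

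**Theorem 3.** *For every $\tau\in[1/T,1)$ there is an algorithm with $(\mathbb E\,\mathrm{Envy}_T^2)^{1/2}\le C_N\Lambda^4(1+W_T)$ on every instance. If moreover $\mathbb E_\nu f_i(x_i)\ge\gamma>0$ for all $i$, then with probability at least $1-1/T$,*
$$\mathrm G(U_T)\ \ge\ \Big(1-C_N\Big[\frac\tau\gamma+\frac{n(\tau)+\Lambda^2/\tau^2}{T}\Big]\Big)\,T\cdot\mathrm{OPT}.$$

For linear utilities in dimension $d$, least squares gives $n(\tau)=\tilde O(d/\tau^2)$. For fixed $\gamma$ and $\mathrm G$, the choice $\tau=(d/T)^{1/3}$ gives welfare regret $\tilde O(d^{1/3}T^{2/3})$.

**Proof outline.** We learn a policy that treats the agents within each of several groups identically and has slack $\tau$ between groups. OFD-Balance controls envy inside each group. Adopting the policy abruptly could create envy of order $1/\tau$ between groups. We therefore increase its weight geometrically, so that the slack gained in one stage covers the fluctuations of the next. The proof is in Appendix B.

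## 5 Rates for Specific Utility Classes

Let $\mathbb B$ be the unit ball of $\ell_2$. To model a platform with $K$ candidate feature maps, take $x=(x^1,\dots,x^K)\in\mathbb B^K$ and
$$\mathcal F_K=\{x\mapsto\tfrac12+\langle\theta,x^k\rangle:\ \|\theta\|\le\tfrac12,\ k\le K\}.$$

**Theorem 4.**

- (a) *For linear functions on a Hilbert space with $\|\theta\|\le S$ and $\|x\|\le L$, we have $W_T\le2SL$. In dimension $d$, also $W_T\le\sqrt d$.*
- (b) *For a class of pseudo-dimension $D\ge1$, we have $W_T\le C\sqrt{D\log T}$. For a binary class of VC dimension $D$, we have $W_T\ge c\sqrt{\min(D,T)}$. For the class of all functions on $M$ points, $W_T=\Theta(\sqrt{\min(M,T)})$.*
- (c) *For the $[0,1]$-valued functions in the unit $\beta$-Hölder ball on $[0,1]^d$, we have $W_T=\Theta(T^{\max(0,\,1/2-\beta/d)})$, with constants depending on $\beta$ and $d$.*
- (d) *We have $W_T(\mathcal F_K)\le CT^{1/6}\log(KT)$. If $K\ge16T$, then $W_T(\mathcal F_K)\ge cT^{1/6}$.*

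The proof is in Appendix C. The table gives the resulting rates, up to logarithms. Its middle column shows the bound obtained from the standard estimation rate alone.

| Utility class | $\sqrt T\times$ estimation error | Minimax envy |
|---|---|---|
| $M\le T$ item types, no features | $\sqrt M$ | $\sqrt M$ |
| VC dimension $D\le T$ | $\sqrt D$ | $\sqrt D$ |
| Hölder | $T^{d/(4\beta+2d)}$ | $T^{\max(0,\,1/2-\beta/d)}$ |
| One feature map, $\mathcal F_1$ | $T^{1/4}$ | $1$ |
| $\mathcal F_K$ with $16T\le K\le\mathrm{poly}(T)$ | $T^{1/4}$ | $T^{1/6}$ |

The first row quantifies the role of copies. Without features, an average of $r$ copies per item type gives envy $\tilde\Theta(\sqrt{T/r})$.

In the last row, every algorithm that ignores feedback has envy $\Omega(\sqrt T)$. The optimal algorithm uses feedback to *test* which map is relevant and then balances that map. Testing needs less data than estimating $\theta$, which explains the exponent $1/6$.

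## 6 Conclusion

With unknown utilities and i.i.d. items, keeping envy small is equivalent to finding a subspace near the utility function whose dimension may be as large as the sample. For learnable classes, this level of envy is compatible with asymptotically optimal envy-free welfare.

Our two bounds differ by a factor of order $N^{5/2}\log^4(NT)$, and the constant in Theorem 3 grows very quickly with $N$. It remains open to characterize minimax envy for a fixed item distribution, or for items chosen by an oblivious adversary.

## A Envy Analysis

We use two standard facts.

**Fact 1** (cf. Cesa-Bianchi et al., 1996)**.** *Let $\|z_s\|\le1$ and $0<\alpha\le1/2$. Define $w_1=0$, $e_s=v_s-\langle w_s,z_s\rangle$ and $w_{s+1}=w_s+\alpha e_sz_s$. For every $\theta$ and $n$,*
$$\frac{\|w_{n+1}-\theta\|^2}\alpha+\frac12\sum_{s\le n}e_s^2\ \le\ \frac{\|\theta\|^2}\alpha+\sum_{s\le n}(v_s-\langle\theta,z_s\rangle)^2 .$$

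*Proof.* Put $r_s=v_s-\langle\theta,z_s\rangle$. Then
$$\|w_{s+1}-\theta\|^2-\|w_s-\theta\|^2\le2\alpha e_s(r_s-e_s)+\alpha^2e_s^2\le\alpha(r_s^2-e_s^2/2).$$
Sum over $s$. ∎

**Fact 2.** *If $k\sim\mathrm{Bin}(n,p)$ with $p>0$, then $\mathbb E\frac1{k+1}=\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac1{(n+1)p}$.*

### A.1 Proof of Lemma 1

Fix $j$ and $t$. Put $d_s=\mathbb 1[a_s=j]-p_{s,j}$ and $\xi_s=\mathbb 1[a_s=j]-q_{s,j}$. The $\xi_s$ are martingale differences, each conditionally confined to an interval of length one. If the walk has not failed by round $t$, then (1) gives
$$\xi_s=d_s+\alpha\sum_{r<s}\langle z_r,z_s\rangle d_r\qquad(s\le t).$$

Define deterministic numbers backwards in time by
$$e_s=v_s-\alpha\sum_{s<r\le t}\langle z_s,z_r\rangle e_r .$$
Exchanging the order of summation shows that, if there is no failure by round $t$,
$$\sum_{s\le t}v_sd_s=\sum_{s\le t}e_s\xi_s. \tag{2}$$
The $e_s$ are the errors in Fact 1 for the reversed sequence, so $\sum_s e_s^2\le2Q$. By the Azuma–Hoeffding inequality, the right side of (2) exceeds $\sqrt{\Lambda Q}$ in absolute value with probability at most $2e^{-\Lambda}$.

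For $t<n$, apply the same argument to the values $\langle z_s,z_{t+1}\rangle$ with $\theta=z_{t+1}$, for which $Q\le1/\alpha$. If this second bound holds and there is no failure by round $t$, the correction for agent $j$ in round $t+1$ is at most
$$\alpha\sqrt{\Lambda/\alpha}=1/(4N).$$
Take a union bound over these at most $2nN$ events. Outside them, induction shows that the walk never fails, and (2) gives the claim. ∎

### A.2 Proof of Lemma 2

The case $W_T=0$ is trivial. Otherwise put $W=2W_T$. For each $k<T$, fix a subspace learner that uses $k$ samples and has worst-case risk at most $W^2/(k+1)$.

**Step 1: Features for half of the mass.** From $k<T$ samples we construct a set $\mathcal X'$ and a map $\psi$ from $\mathcal X'$ to a unit ball such that, for some random $\theta$,
$$\mathbb E\mu(\mathcal X')\ge\frac12,\qquad\mathbb E\|\theta\|^2\le48\Lambda^3W^2,\qquad\mathbb E\int_{\mathcal X'}(f-\langle\theta,\psi\rangle)^2d\mu\le\frac{36\Lambda W^2}{k+1}. \tag{3}$$

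Let $J$ be the largest positive integer with $18\Lambda2^J\le k$, or $J=0$ if there is none. Then $J\le\Lambda$ and $k+1\le36\Lambda2^J$. For each $1\le j\le J$, reserve $2^j-1$ training samples and $k_j=8\Lambda2^j$ further points. These sets can all be disjoint, since their total size is at most $k$.

Let $V_j$ be the subspace learned from the $j$-th training set, and let $V_0=\{0\}$. Let $g_j\in V_j$ be closest to $f$ in $\|\cdot\|_\mu$, so that $\mathbb E\|f-g_j\|_\mu^2\le W^2/2^j$. The difference $h_j=g_j-g_{j-1}$ lies in $V_j'=V_j+V_{j-1}$, and
$$\dim V_j'\le2^{j+1},\qquad\mathbb E\|h_j\|_\mu^2\le6W^2/2^j .$$

Write $x_1,\dots,x_{k_j}$ for the further points of level $j$. Let $\mathcal X_j$ be the set of $x$ for which some $b\in\mathbb R^{k_j}$ with $\|b\|\le1$ satisfies
$$h(x)=\sum_sb_sh(x_s)\quad\text{for all }h\in V'_j .$$
Let $\psi_j(x)$ be the shortest such $b$, and put $\theta_j=(h_j(x_s))_s$. Then $\langle\theta_j,\psi_j\rangle=h_j$ on $\mathcal X_j$. The points $x_s$ are independent of $h_j$, so
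$$\mathbb E\|\theta_j\|^2=k_j\,\mathbb E\|h_j\|_\mu^2\le48\Lambda W^2.$$

To bound the mass of $\mathcal X_j$, add an independent point $x_0\sim\mu$. Let $P$ be the orthogonal projection of $\mathbb R^{k_j+1}$ onto $\{(h(x_s))_{s\ge0}:h\in V_j'\}$. If $P_{00}\le1/2$, then every $h\in V_j'$ satisfies
$$h(x_0)=\sum_{s\ge1}\frac{P_{0s}}{1-P_{00}}\,h(x_s).$$
These coefficients have squared norm $P_{00}/(1-P_{00})\le1$, so $x_0\in\mathcal X_j$. Since $\operatorname{tr}P\le2^{j+1}$, exchangeability gives $\mathbb EP_{00}\le2^{j+1}/k_j$. Markov's inequality now yields $\mathbb E\mu(\mathcal X\setminus\mathcal X_j)\le1/(2\Lambda)$.

Set
$$\mathcal X'=\bigcap_{1\le j\le J}\mathcal X_j,\qquad \psi=\Lambda^{-1/2}(\psi_j)_j,\qquad \theta=\Lambda^{1/2}(\theta_j)_j.$$
For $J=0$, take $\mathcal X'=\mathcal X$ and $\psi=\theta=0$. On $\mathcal X'$ we have $\|\psi\|\le1$ and $\langle\theta,\psi\rangle=g_J$. This proves (3).

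**Step 2: The remaining mass.** Form $\Lambda$ disjoint batches of $n'=\lfloor n/\Lambda\rfloor$ samples, and let $R_0=\mathcal X$. For $\ell=1,\dots,\Lambda$, apply Step 1 to those samples of batch $\ell$ that lie in $R_{\ell-1}$. Remove the resulting set $\mathcal X'$ from $R_{\ell-1}$ to obtain $R_\ell$.

Give each layer $\ell$ its own block of coordinates. On $R_{\ell-1}\setminus R_\ell$, let $\psi$ be the map of layer $\ell$ in its block and zero in the others. On $R_\Lambda$, let $\psi=0$. Let $\theta$ concatenate the vectors of the layers, using zero for a layer with $\mu(R_{\ell-1})=0$.

Given the earlier batches, the number $k$ of samples used by layer $\ell$ is $\mathrm{Bin}(n',\mu(R_{\ell-1}))$. Given $k$, they are independent samples from $(\mu(\cdot\mid R_{\ell-1}),f)$. The learners work for every distribution, so (3) applies. Hence
$$\mathbb E\|\theta\|^2\le48\Lambda^4W^2,\qquad \mathbb E\mu(R_\Lambda)\le2^{-\Lambda}\le1/T.$$
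By Fact 2, each layer contributes at most $36\Lambda W^2/(n'+1)$ to the expected squared error under $\mu$. The set $R_\Lambda$ contributes at most $W^2/T$. Since $n'+1\ge(n+1)/\Lambda$, the total is at most $37\Lambda^3W^2/(n+1)$. ∎

### A.3 Proof of Theorem 1

Let $\mu_i$ be the $i$-th marginal of $\nu$. Whatever the history and the current item, agent $i$ records a sample with probability exactly $1/(4N)$. Before epoch $e$ she therefore has $k\sim\mathrm{Bin}(2^e-1,1/(4N))$ samples. Given $k$, they are independent samples from $(\mu_i,f_i)$.

Let $\theta_i$ be the vector from Lemma 2. The vector with $\sqrt N\theta_i$ in block $i$ and zero elsewhere has inner product $\langle\theta_i,\psi_i(x_{t,i})\rangle$ with $z_t$. For the values $v_t=f_i(x_{t,i})$, the quantity in Lemma 1 is thus
$$Q_{e,i}=\frac{N\|\theta_i\|^2}\alpha+\sum_{t\text{ in epoch }e}\big(f_i(x_{t,i})-\langle\theta_i,\psi_i(x_{t,i})\rangle\big)^2 .$$
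The epoch's items are independent of $(\psi_i,\theta_i)$. Lemma 2 and Fact 2 give
$$\mathbb EQ_{e,i}\le CN^3\Lambda^5W_T^2+2^e\cdot C\Lambda^3W_T^2\cdot\frac{4N}{2^e}\le CN^3\Lambda^5W_T^2 .$$

Condition on the history before the epoch and on the epoch's items. The vectors, targets and values are then fixed, so Lemma 1 applies. A union bound over agents and epochs shows that
$$\mathrm{Dev}_T\le\max_i\sum_e\sqrt{\Lambda Q_{e,i}}$$
except with probability $4TN^2e^{-\Lambda}\le T^{-2}$. There are at most $\Lambda$ epochs, and $\mathrm{Dev}_T\le TW_T$ always. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{Dev}_T^2\le\Lambda^2\sum_{i,e}\mathbb EQ_{e,i}+W_T^2\le CN^4\Lambda^8W_T^2 .$$
With uniform targets, each envy sum is the difference of two of the sums defining $\mathrm{Dev}_T$. ∎

### A.4 Proof of Theorem 2

Fix an algorithm with $\mathbb E\,\mathrm{Envy}_T^2\le E^2$ on all instances with identical agents. View it as a deterministic function of a random seed $\omega$, the history and the current item. Fix $1\le n\le T$. We show that $n\delta_{n-1}^2\le4NE^2$.

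**Step 1: A simulation.** Fix any list $Z=((x_s,y_s))_{s\le n}$. Draw $\omega$ and independent uniform signs $\sigma_1,\dots,\sigma_n$. For $s=1,\dots,n$, let $a_s$ be the agent to whom the algorithm, in its current state, would give the item $(x_s,\dots,x_s)$. If $\sigma_s=1$, present this item and return the feedback $y_s$. Otherwise skip it and leave the state unchanged.

Thus $a_s$ depends only on $Z$, $\omega$ and $\sigma_1,\dots,\sigma_{s-1}$. Let $\mathbb E'$ denote expectation over $(\omega,\sigma)$. Define $c_s\in\mathbb R^N$ by $c_{s,j}=\mathbb 1[a_s=j]-1/N$, so that $\|c_s\|^2=\rho:=1-1/N$.

The random vectors $u_s=\sigma_sc_s/\sqrt\rho$ are orthonormal for the inner product $\mathbb E'\langle\cdot,\cdot\rangle$. Indeed, for $s<t$ the sign $\sigma_t$ is independent of $(u_s,c_t)$.

For $v\in\mathbb R^n$, let $D(v)=\sum_s\frac{1+\sigma_s}2v_sc_s$. The same independence removes the terms with $s<t$ from $\mathbb E'\langle u_t,D(v)\rangle$, leaving
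$$\mathbb E'\langle u_t,D(v)\rangle=\frac{\sqrt\rho}2\Big(v_t+\sum_{s>t}B_{ts}(Z)v_s\Big),\qquad B_{ts}(Z)=\frac{\mathbb E'[\sigma_t(1+\sigma_s)\langle c_t,c_s\rangle]}\rho .$$
Bessel's inequality gives
$$\frac\rho4\sum_{t\le n}\Big(v_t+\sum_{s>t}B_{ts}(Z)v_s\Big)^2\le\mathbb E'\|D(v)\|^2. \tag{4}$$

**Step 2: Small envy gives linear predictions.** Let $Z$ consist of independent samples from $(\mu,f)$, and put $v_s=f(x_s)$. Given $\sigma$, the simulation is distributed as an initial segment of a true run with identical agents.

The vector $D(v)$ lists the values of the bundles minus their average. Its largest and smallest entries differ by at most the envy. Hence $\|D(v)\|^2$ is at most $N/4$ times the squared envy. Taking expectations in (4),
$$\sum_{t\le n}\mathbb E\Big(f(x_t)+\sum_{s>t}B_{ts}(Z)f(x_s)\Big)^2\le\frac{NE^2}\rho. \tag{5}$$

**Step 3: The subspace learner.** The coefficients in (5) may depend on $y_t$, which is unavailable at a new point. We replace it with an artificial label. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and set
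$$\kappa=\int\min_{v\in[0,1]}\varphi(y-v)\,dy=2\Phi(-1/2)>\tfrac12,\qquad \tilde\varphi(y)=\kappa^{-1}\min_{v\in[0,1]}\varphi(y-v).$$

Given $n-1$ samples, the learner draws $t$ uniformly from $\{1,\dots,n\}$ and draws $\tilde y\sim\tilde\varphi$. For $x\in\mathcal X$, let $Z^x$ be the list with $(x,\tilde y)$ in position $t$ and the samples in the other positions. The learner returns
$$V=\operatorname{span}\{x\mapsto B_{ts}(Z^x):s>t\}.$$
This space has dimension at most $n-1$ and is defined without knowledge of $\mu$ or $f$. It contains the function $g(x)=-\sum_{s>t}B_{ts}(Z^x)f(x_s)$.

Given $t$, the quantity $\mathbb E\|f-g\|_\mu^2$ is the $t$-th term of (5) with $y_t$ replaced by $\tilde y$. Since $\tilde\varphi(y)\le\kappa^{-1}\varphi(y-f(x_t))$, this replacement increases the term by a factor of at most $1/\kappa$. Therefore
$$\mathbb E\|f-g\|_\mu^2\le\frac{NE^2}{n\rho\kappa}\le\frac{4NE^2}n$$
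for every $(\mu,f)$. Maximizing over $n$ gives $W_T^2\le4NE^2$. ∎

## B Efficiency Analysis

Given a partition of the agents into groups, call a policy *$s$-separated* if it satisfies both of the following conditions:

- $\pi_i=\pi_j$ whenever $i$ and $j$ are in the same group;
- $A_{ii}-A_{ij}\ge s$ whenever they are in different groups.

For $s\ge0$, such a policy is envy-free. When $\mathbb Ef_i\ge\gamma$, every envy-free policy has $A_{ii}\ge\gamma/N$.

The next lemma is an agent-by-agent version of Lemma 1 of Procaccia et al. (2024).

**Lemma 3.** *Suppose that $\mathbb Ef_i\ge\gamma>0$ for all $i$ and that $\pi^0$ is envy-free. For every $\eta>0$ there are a partition and an $(\eta\gamma/N)$-separated policy $\pi$ with $A_{ii}(\pi)\ge(1-C_N\eta)A_{ii}(\pi^0)$ for all $i$.*

*Proof.* Put $b_{ik}=A_{ik}(\pi^0)/A_{ii}(\pi^0)\in[0,1]$. For each reflexive relation $E$ on the agents, let $P^E$ be the doubly stochastic matrix supported on $E$ with the least Frobenius norm. Let $p>0$ be the smallest positive entry of any of these finitely many matrices, and put $\chi=(3N+2)/p$.

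One of the intervals $(\eta\chi^r,\eta\chi^{r+1}]$ with $0\le r<N^2$ contains none of the numbers $1-b_{ik}$. Call it $(s,\chi s]$. Take $C_N=(3N+1)\chi^{N^2}$. If $(3N+1)s\ge1$, the uniform policy with a single group suffices. Otherwise let $E=\{(i,k):b_{ik}\ge1-s\}$ and $P=P^E$.

Group together the agents whose rows of $P$ are equal. Draw an arc $i\to j$ if row $j$ is supported on $\{k:(i,k)\in E\}$. Along any directed cycle, replace each row by its average with the next row. The new matrix is doubly stochastic and supported on $E$. Its norm is strictly smaller unless all rows on the cycle are equal. Thus every cycle stays within one group.

Members of a group have arcs to one another, so the induced graph on the groups is acyclic. Choose levels $l_i\in\{0,\dots,N-1\}$ that are constant on groups and increase along arcs between groups.

Give agent $j$ the share $(1-3sl_j)\sum_kP_{jk}\pi^0_k$. Divide what remains equally among all agents, which changes no envy comparison. In units of $A_{ii}(\pi^0)$, and ignoring this remainder, agent $i$ values her own share at least $1-s-3sl_i$. Now consider $j$ in another group.

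- If $i\to j$, she values the share of $j$ at most $1-3s(l_i+1)$.
- Otherwise row $j$ puts mass at least $p$ on some $k$ with $b_{ik}<1-\chi s$. She then values the share of $j$ at most $1-(3N+2)s$.

In both cases her slack is at least $s\ge\eta$ in these units. Her own utility is at least $1-(3N+1)s\ge1-C_N\eta$. ∎

### B.1 Proof of Theorem 3

The algorithm has three phases and stops when the horizon is reached. The *advantage* of $i$ over $j$ is her value for her own bundle minus her value for the bundle of $j$.

**Phase 1: Choosing a policy.** Run OFD-Balance with uniform targets for $T_1$ rounds. Here $T_1+1$ is the least power of two exceeding $C_N(n(\tau)+\Lambda/\tau^2)$, for a sufficiently large $C_N$.

By a Chernoff bound, each agent records $n(\tau)$ samples in the first half of the phase, except with probability $e^{-\Lambda}$. Use these samples to compute $\hat f_i$. If an agent has too few, keep uniform targets until round $T$.

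Define $\bar A$ as $A$ with $\hat f_i$ in place of $f_i$. Let $\hat A$ be the empirical version of $\bar A$ on the items of the second half. When the estimates succeed, $\|\bar A(\pi)-A(\pi)\|_\infty\le\tau$ for every $\pi$. Matrix norms in this proof are entrywise.

Take a grid of $[-1,1]^{N\times N}$ with mesh $\tau/N^2$. For each grid point $\lambda$, let $\pi_\lambda$ give each item to an agent $j$ that maximizes $\sum_i\lambda_{ij}\hat f_i(x_i)$. This policy maximizes $\langle\lambda,\bar A(\cdot)\rangle$. Let $\Pi$ be the convex hull of these policies.

Every policy $\pi$ has some $\pi'\in\Pi$ with $\|\bar A(\pi)-\bar A(\pi')\|_\infty\le\tau$. Otherwise, separation gives $\lambda$ with $\|\lambda\|_1=1$ such that $\langle\lambda,\bar A(\pi)-\bar A(\pi')\rangle>\tau$ for all $\pi'\in\Pi$. This fails for $\pi'=\pi_{\lambda'}$, where $\lambda'$ is a grid point with $\|\lambda-\lambda'\|_1\le\tau$.

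The logarithm of the grid size is at most $CN^2\Lambda$. Hoeffding's inequality and linearity therefore give $\|\hat A-\bar A\|_\infty\le\tau$ on $\Pi$, except with probability $e^{-\Lambda}$. All these bounds persist when shares are averaged within the groups of a partition, because this only averages columns.

Consider all partitions and all group averages of policies in $\Pi$. Among those with $\hat A_{ii}-\hat A_{ij}\ge5\tau$ between groups, choose $\hat\pi$ to maximize $\mathrm G(\operatorname{diag}\hat A)$. The partition with a single group is always feasible. Since $\|\hat A(\hat\pi)-A(\hat\pi)\|_\infty\le2\tau$, the policy $\hat\pi$ is $\tau$-separated.

Suppose that $\mathbb Ef_i\ge\gamma$ for all $i$, and let $\pi^0$ be envy-free. Lemma 3 with $\eta=11N\tau/\gamma$ gives an $11\tau$-separated policy $\pi$. Its group-averaged approximant $\pi'$ satisfies $\|\hat A(\pi')-A(\pi)\|_\infty\le3\tau$, so $\pi'$ is feasible. Because $A_{ii}(\pi^0)$ and $A_{ii}(\hat\pi)$ are at least $\gamma/N$,
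$$\hat A_{ii}(\pi')\ge(1-C_N\tau/\gamma)A_{ii}(\pi^0),\qquad \hat A_{ii}(\hat\pi)\le(1+2N\tau/\gamma)A_{ii}(\hat\pi).$$
Monotonicity and homogeneity of $\mathrm G$ now give
$$\mathrm G(\operatorname{diag}A(\hat\pi))\ge(1-C_N\tau/\gamma)\,\mathrm{OPT}. \tag{6}$$

**Phase 2: Accumulating slack.** Continue OFD-Balance for $R=\lceil\log_2T\rceil$ stages of $H=\lceil100\Lambda/\tau^2\rceil$ rounds each. In stage $r$, use the targets
$$p_{t,j}=\frac{1-w_r}N+w_r\hat\pi_j(m_t),\qquad w_r=2^{r-R-1}.$$
Theorem 1 applies, because $w_r\le1/2$ and $\hat\pi$ was fixed at the end of an epoch. Throughout Phases 1 and 2, each actual advantage is therefore within $2\,\mathrm{Dev}$ of the advantage under the targets. Here $\mathrm{Dev}$ is the deviation over these two phases. Within a group, the target advantage is zero.

For $i$ and $j$ in different groups, the variables $f_i(x_{t,i})(\hat\pi_i(m_t)-\hat\pi_j(m_t))$ are i.i.d. in $[-1,1]$ with mean at least $\tau$. Except with probability $N^2T^2e^{-\Lambda}$, their sum over every interval of length $n$ is at least
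$$n\tau-\sqrt{2n\Lambda}\ \ge\ -\Lambda/(2\tau).$$
In particular, each complete stage has sum at least $H\tau/2$. The target advantage of $i$ over $j$ is then at least

- $-w_1T\ge-1$ during stage 1;
- $w_{r-1}H\tau/2-w_r\Lambda/(2\tau)\ge0$ during stage $r\ge2$;
- $H\tau/4\ge25\Lambda/\tau$ at the end of the phase.

**Phase 3: Using the policy.** Send each item to a group $\mathcal C$ with probability $\sum_{j\in\mathcal C}\hat\pi_j(m_t)$. Each group runs a fresh copy of OFD-Balance with uniform targets and the same $\Lambda$. A group with one member simply takes the item. Given the sequence of selected groups, each copy sees i.i.d. items, so Theorem 1 bounds the envy within its group.

Apply Lemma 1 with $\theta=0$ to every agent's utilities, in every epoch of every copy. After $n$ rounds of this phase, each agent values each member's new bundle within
$$\sum_{e:\,2^e\le n}\sqrt{\Lambda2^e}\le4\sqrt{n\Lambda}$$
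of an equal share of that member's group's items. This fails with probability at most $4TN^2e^{-\Lambda}$.

Measured in these equal shares, the advantage of $i$ over an agent in another group has i.i.d. increments in $[-1,1]$ with mean at least $\tau$. By Hoeffding's inequality, the actual advantage gained in the first $n$ rounds of the phase is, for every $n$, at least
$$n\tau-\sqrt{2n\Lambda}-8\sqrt{n\Lambda}\ \ge\ n\tau-10\sqrt{n\Lambda}\ \ge\ -25\Lambda/\tau .$$
The slack from Phase 2 covers this loss.

**The two guarantees.** The exceptional events, including those in the utility bound below, have total probability at most $8N^2T^2e^{-\Lambda}\le T^{-2}$. Outside them, $\mathrm{Envy}_T$ is at most $1+2\,\mathrm{Dev}$ plus the sum of the envies of the copies. Since $\mathrm{Envy}_T\le T$ always, Theorem 1 gives the envy bound.

Let $n=T-T_1-RH$. If $n<T/2$, the welfare bound is trivial for large $C_N$. Otherwise $n\ge H/2$, so $\sqrt{\Lambda/n}\le\tau$. Hoeffding's inequality and the equal-share bound give
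$$U_{T,i}\ge nA_{ii}(\hat\pi)-6\sqrt{n\Lambda}\ge(1-6N\tau/\gamma)\,nA_{ii}(\hat\pi).$$
Combine this with (6) and $T_1+RH\le C_N(n(\tau)+\Lambda^2/\tau^2)$. ∎

## C Width Computations

**Fact 3.** *Suppose that, on some $q$ points, $\mathcal F$ realizes $h+\eta\sigma$ for a fixed vector $h$ and every $\sigma\in\{\pm1\}^q$. Then $W_T^2\ge\eta^2\min(q,T)/8$.*

*Proof.* Take $\mu$ uniform on these points and $\sigma$ uniform. Given $n$ samples and the learner's output, at least $q-n$ signs remain independent and uniform. Let $P$ be the projection of $\mathbb R^q$ onto the restriction of $V$, so that $\operatorname{tr}P\le n$. The conditional expected squared distance from $f$ to $V$ is at least
$$\frac{\eta^2}q\sum_{s\text{ unseen}}(1-P_{ss})\ge\eta^2\,\frac{q-2n}q .$$
Take $n=\min(T-1,\lfloor q/4\rfloor)$. ∎

### C.1 Proof of Theorem 4(a)–(c)

**(a)** Let $V=\operatorname{span}\{\langle x_s,\cdot\rangle:s\le n\}$. For the analysis, run the recursion of Fact 1 on the true values at these $n$ points and at one more independent point, with $z_s=x_s/L$ and $\alpha=1/2$. Each of the $n+1$ predictors lies in $V$ and is independent of the point at which it is evaluated. Hence
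$$(n+1)\,\mathbb E\inf_{g\in V}\|f-g\|_\mu^2\le\mathbb E\sum_se_s^2\le4S^2L^2.$$
In dimension $d$, we also have $\delta_n=0$ for $n\ge d$, which gives $W_T\le\sqrt d$.

**(b)** For responses in $[0,1]$ whose regression function lies in a class of pseudo-dimension $D$, least squares has squared $L_2$ risk at most $CD\log(n+1)/n$ (Györfi et al., 2002, Theorem 11.5). Apply this to the responses $\mathbb 1[y>0]$ and the class $\Phi\circ\mathcal F$, which has the same pseudo-dimension as $\mathcal F$. Since $\Phi^{-1}$ is Lipschitz on $\Phi([0,1])$, we obtain $\delta_n^2\le CD\log(n+1)/n$.

On $M$ points, $\delta_n=0$ for $n\ge M$. Both lower bounds follow from Fact 3 with $\eta=1/2$.

**(c)** Piecewise Taylor polynomials on a regular grid give $\delta_n=O((n+1)^{-\beta/d})$. For the lower bound, add $T$ disjoint smooth bumps with arbitrary signs to the constant $1/4$. Their height can be a small multiple of $T^{-\beta/d}$. Apply Fact 3, and also use $W_T\ge\delta_0\ge1/4$. ∎

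### C.2 Proof of Theorem 4(d)

**Upper bound.** Let $n\ge2$, $\lambda=2n^{1/3}$ and $\ell=\ln(8Kn)$. Use $n-1$ of the samples, and put $v_s=f(x_s)-\frac12$ and $\bar y=v+\varepsilon$. For each $k$, let $V_k$ be spanned by the constants and the functions $x\mapsto\langle x_s^k,x^k\rangle$. Then $\dim V_k\le n$.

Let $\Gamma_k$ be the Gram matrix of the vectors $x_s^k$, and let $H_k=\Gamma_k(\Gamma_k+\lambda I)^{-1}$. Then $0\preceq H_k\preceq I$ and $\|H_k\|_F^2\le\operatorname{tr}H_k\le n/\lambda\le\lambda^2$. The ridge regression identity gives
$$Q_k:=\min_\theta\Big\{\lambda\|\theta\|^2+\sum_s(v_s-\langle\theta,x_s^k\rangle)^2\Big\}=v^\top(I-H_k)v .$$
The true index has $Q_k\le\lambda/4$.

The learner returns $V_{\hat k}$, where $\hat k$ minimizes the observable statistic
$$\bar y^\top(I-H_k)\bar y+\operatorname{tr}H_k=\|\varepsilon\|^2+Q_k+2\varepsilon^\top(I-H_k)v-(\varepsilon^\top H_k\varepsilon-\operatorname{tr}H_k).$$
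Given the features, the third term is Gaussian with variance at most $4Q_k$. Its absolute value is thus at most $2\sqrt{2Q_k\ell}\le Q_k/2+4\ell$, except with probability $2e^{-\ell}$. By Laurent and Massart (2000, Lemma 1), the last term has absolute value at most $2\|H_k\|_F\sqrt\ell+2\ell$, except with probability $2e^{-\ell}$. When these bounds hold for every $k$, comparison with the true index gives
$$Q_{\hat k}\le\bar Q:=C\lambda\ell .$$

To pass from the sample to $\mu$, fix $k$ and run the recursion of Fact 1 on $(x_s^k,v_s)$ with $\alpha=1/\lambda$. If $Q_k\le\bar Q$, then $\sum_s e_s^2\le2\bar Q$ and $\|w_s\|\le2\sqrt{\bar Q/\lambda}$ for all $s$.

Define $Y_s=e_s^2\,\mathbb 1[\|w_s\|\le2\sqrt{\bar Q/\lambda}]$. These variables lie in $[0,b]$ for some $b=C\ell$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_s(\mathbb E[Y_s\mid\text{past}]/(2b)-Y_s/b)$ is a supermartingale. Except with probability $e^{-\ell}$,
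$$\sum_s\mathbb E[Y_s\mid\text{past}]\le2\sum_sY_s+2b\ell .$$

If $Q_k\le\bar Q$, each conditional mean on the left is the squared error under $\mu$ of a function in $V_k$. Take a union bound over $k$. Except with probability $5Ke^{-\ell}\le1/n$,
$$(n-1)\inf_{g\in V_{\hat k}}\|f-g\|_\mu^2\le4\bar Q+2b\ell\le C\lambda\ell^2 .$$
The squared distance is always at most one, so $\delta_n^2\le Cn^{-2/3}\ell^2$. This proves the upper bound.

**Lower bound.** Let $n=T-1$, $m=\lceil n^{2/3}\rceil$ and $\eta=1/(2\sqrt m)$. Under $\mu$, let $x^1,\dots,x^K$ be independent and uniform on the first $m$ basis vectors and their negatives.

Let $P_0$ be the law of $n$ samples when $f\equiv\frac12$. Let $P_k$ be their law when $f=\frac12+\eta\langle\sigma,x^k\rangle$ with $\sigma$ uniform in $\{\pm1\}^m$. We compare these laws by the second-moment method (Ingster and Suslina, 2003). If $\zeta$ is the average of $m$ independent signs, then
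$$1+\chi^2(P_k\|P_0)=\mathbb E\,(\cosh\eta^2+\zeta\sinh\eta^2)^n\le\exp\Big(\frac{n\eta^4}2+\frac{n^2\eta^4}{2m}\Big)\le e^{1/16}.$$
Hence $P_k$ and $P_0$ are within $1/4$ in total variation.

Let $\Pi_k$ be the projection in $L_2(\mu)$ onto the linear functions of $x^k$. These projections have mutually orthogonal ranges. Let $\Pi$ be the projection onto the span of the learner's output and the constants. Then
$$\sum_k\operatorname{tr}(\Pi\,\Pi_k)\le\operatorname{tr}\Pi\le T .$$
At most $4T\le K/4$ indices can therefore have $\operatorname{tr}(\Pi\,\Pi_k)\ge1/4$. For some $k$, this event has probability at most $1/4$ under $P_0$, and hence at most $1/2$ under $P_k$.

Outside that event, $\Pi$ captures at most a quarter of the squared norm of any linear function of $x^k$. The squared distance from $f$ to the learner's output is then at least $3\eta^2/4$. It follows that $\delta_n^2\ge3/(32m)$ and $W_T\ge cT^{1/6}$. ∎

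Finally, suppose that an allocation algorithm ignores feedback. The learner constructed in Appendix A.4 then ignores the labels, so its output has the same law under $P_0$ and $P_k$ for every $m$. Taking $m=1$ above shows that its risk is at least a constant. The bound of Appendix A.4 then forces envy $\Omega(\sqrt{T/N})$, as stated in Section 5.
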